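# On the Slowest Possible Loss of Information in Deep Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide random neural network gradually forgets the angle between its inputs. On the edge of chaos, the usual analysis shows that the sensitivity of layer $l$ to this angle decays like $l^{-3}$ for ReLU and like $l^{-2}$ for smooth activation functions. We ask how slow the decay can be made when the activation function and the initialization are both chosen freely. Provided the variance neither vanishes nor explodes, the answer is $1/(l\log^2 l)$. No non-affine Lipschitz activation function does better, some smooth, bounded and monotone ones attain this rate, and we characterize all those that do. The optimum cannot be seen if the variance is replaced by its limit, as is customary. By keeping track of the variance, we also find every rate at which the correlations can tend to 1 on the edge of chaos, for smooth activation functions and inputs of equal norm. The possible exponents are the numbers in $[1,\infty]$ and the isolated values $1/2,1/3,1/4,\dots$

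## 1 Introduction

Whether a deep network can be trained depends strongly on how much information about the input reaches its last layers at initialization. For wide networks this can be studied through the Gaussian process limit (Lee et al., 2018; Matthews et al., 2018). Poole et al. (2016) and Schoenholz et al. (2017) found that the correlation between two inputs converges exponentially fast with depth, except when the weight and bias variances lie on the edge of chaos (EOC).

Hayou, Doucet and Rousseau (2018), hereafter HDR, proved that the correlations of a ReLU network on the EOC approach 1 at the rate $l^{-2}$. They proposed choosing the activation function so as to slow this convergence. For smooth activation functions the accepted rate is $l^{-1}$ (Hayou et al., 2019; Xiao et al., 2020), and Joudaki and Hofmann (2024) treat general activation functions. These results concern the *frozen* recursion, in which the variance equals its limit. One can delay the convergence by making the network nearly linear (HDR; Murray et al., 2021; Martens et al., 2021), but for a fixed network this does not improve on the exponent 1.

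This leaves a natural question: over all activation functions and all initializations, what is the slowest possible loss of information? Two passages of HDR suggest where to look. Their Lemma 1 justifies freezing the variance by the uniform convergence of the correlation maps, with no rate. A remark in their appendix notes that, for Swish, the variance function has slope very close to 1 at its fixed point. When this slope equals 1, the variance converges so slowly that the frozen recursion gives the wrong answer.

We make two contributions. First, we determine the asymptotics of the true recursion on the EOC for smooth activation functions (Proposition 2) and show that every case occurs (Proposition 3). Second, our main result (Proposition 4) identifies $1/(l\log^2 l)$ as the optimal decay of the sensitivity to the input correlation, with no assumption on second derivatives. Proofs are in the Appendix.

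## 2 On the correlation recursion when the variance is not frozen

### 2.1 Setup and notations

Consider a fully connected network with weights $\mathcal N(0,\sigma_w^2/N_{l-1})$ and biases $\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$, in the limit of infinite widths $N_l$. Let $Z,Z_1,Z_2$ be independent standard Gaussian variables and let $Z(c)=cZ_1+\sqrt{1-c^2}Z_2$.

An *activation function* is a non-affine, locally absolutely continuous function $\phi$ for which
$$V(x)=\mathbb E[\phi(\sqrt xZ)^2],\qquad D(x)=\mathbb E[\phi'(\sqrt xZ)^2]$$
are finite for all $x>0$. Every non-affine Lipschitz function qualifies. Written as integrals against the Gaussian density, $V$ and $D$ are holomorphic on $\operatorname{Re}x>0$. We call $\phi$ *smooth* if $\phi'$ is also locally absolutely continuous and $\mathbb E[\phi''(\sqrt xZ)^2]<\infty$ for all $x$. Tanh, ELU, GELU and Swish are smooth.

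For inputs $a,b\in\mathbb R^d$, the first layer has covariance $\sigma_b^2+\sigma_w^2\,a\cdot b/d$. The variances and correlations then evolve by $q_a^{l+1}=F(q_a^l)$ and $c_{ab}^{l+1}=f_{q_a^l,q_b^l}(c_{ab}^l)$, where
$$F(x)=\sigma_b^2+\sigma_w^2V(x),\qquad f_{x,y}(c)=\frac{\sigma_b^2+\sigma_w^2\mathbb E[\phi(\sqrt xZ_1)\phi(\sqrt yZ(c))]}{\sqrt{F(x)F(y)}}.$$
We write $f_x=f_{x,x}$ and $\chi(x)=f_x'(1)=x\sigma_w^2D(x)/F(x)$. When $\|a\|=\|b\|$ we drop the subscripts $a,b$.

**Definition 1.** Fix the norms of $a$ and $b$, so that $c^l_{ab}$ is a function of $c=c^1_{ab}$. The *sensitivity* of layer $l$ is $m^l_{ab}(c)=\partial c^l_{ab}/\partial c$. An input $a$ is *regular* if $q_a^l$ stays bounded away from $0$ and $\infty$.

The sensitivity measures how well the kernel at depth $l$ distinguishes two input angles. The distance $1-c^l_{ab}$ does not measure this: in the chaotic phase it stays positive although the angle is forgotten exponentially fast. If $\phi$ is bounded and $\sigma_b>0$, every input is regular.

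### 2.2 Limiting behaviour of the variance

The function $F$ need not be monotone, and it can have infinitely many stable fixed points (Wolinski and Arbel, 2025). Nevertheless, the convergence of the variance does not have to be assumed.

**Proposition 1.** *For every $\phi$, every $(\sigma_b,\sigma_w)$ and every $q^1>0$, the sequence $q^l$ converges in $[0,\infty]$. If its limit $q$ lies in $(0,\infty)$, then exactly one of the following holds.*

*(i) $|q^l-q|=O(\rho^l)$ for some $\rho\in(0,1)$.*

*(ii) $F(x)=x+\omega(x-q)^{k+1}+O(|x-q|^{k+2})$ for an integer $k\geq1$ and some $\omega\ne0$. The sequence $q^l$ is eventually strictly monotone, and $|q^l-q|\sim(k|\omega|l)^{-1/k}$. If $k=1$, then $q^l-q=-1/(\omega l)+O(l^{-2}\log l)$.*

**Definition 2.** A regular input is *critical* if $\chi(q)=1$. It is *marginal of order $k$* in case (ii).

The EOC of HDR is the set of $(\sigma_b,\sigma_w)$ for which $\sigma_w^2D(q)=1$, where $q$ is the limiting variance of small inputs. When this $q$ is positive, every input attracted to it is critical.

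The next identity shows that $\chi$ always crosses 1 transversally at a marginal fixed point, however flat $F(x)-x$ is there. The layers are therefore slightly ordered if $q^l\uparrow q$ and slightly chaotic if $q^l\downarrow q$.

**Lemma 1.** *For a critical and marginal input, with $X=\sqrt qZ$,*
$$2q^2\chi'(q)=\sigma_b^2+\sigma_w^2\,\mathbb E[(\phi(X)-X\phi'(X))^2]>0 .$$

**Definition 3.** A critical input has *index* $p=0$ if it is not marginal, and index
$$p=\frac{2\chi'(q)}{F''(q)}=\frac{2D'(q)}{V''(q)}$$
if it is marginal of order 1. If it is marginal of order $k\ge2$, we put $\tau=\chi'(q)(k|\omega|)^{-1/k}$.

*Remark.* The closest earlier work is Chapter 5 of Roberts, Yaida and Hanin (2022). They require $F'(q)=\chi(q)=1$ and locate such points for Swish and GELU. Our index is the analogue at $q>0$ of their exponent $p_\perp$, which describes infinitesimally close inputs at $q=0$; see also Hanin (2022). Lesser and Chowdhury (2026) tune the curvature of $F$ at $q=0$ by mixing activation functions. Here the inputs are a finite angle apart, so the slow drift of the variance competes with the nonlinearity of $f_q$.

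## 3 Rates on the Edge of Chaos

### 3.1 Smooth activation functions

For smooth $\phi$ and a critical input, let
$$\beta=\frac{2}{f_q''(1)}=\frac{2\,\mathbb E[\phi'(\sqrt qZ)^2]}{q\,\mathbb E[\phi''(\sqrt qZ)^2]}.$$
The frozen recursion gives $1-c^l\sim\beta/l$ (Hayou et al., 2019). The true recursion obeys this law only when $p=0$.

**Proposition 2.** *Let $\phi$ be smooth, and take two critical inputs of equal norm with $c=c^1\in(0,1)$. Then, as $l\to\infty$:*

| Case | $1-c^l$ | $m^l(c)$ |
|---|---|---|
| $p<1$ | $\sim(1-p)\beta/l$ | $l^{p-2+o(1)}$ |
| $p=1$ | $\sim\beta/(l\log l)$ | $\asymp1/(l\log^2l)$ |
| $p>1$ | $\sim K(c)\,l^{-p}$, with $K(c)>0$ | $\asymp l^{-p}$ |
| $k\ge2$, $q^l\downarrow q$ | $\sim\beta\tau\,l^{-1/k}$ | $E_l$ |
| $k\ge2$, $q^l\uparrow q$ | $E_l$ | $E_l$ |

*Here $E_l$ denotes a quantity of the form $\exp\big(-(\frac{k\tau}{k-1}+o(1))\,l^{1-1/k}\big)$.*

The index $p=0$ is the usual one. It holds for Tanh, since $F'(q)=1+\sigma_w^2\mathbb E[\phi\phi''(\sqrt qZ)]<1$ on the EOC. All the other cases occur too.

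**Proposition 3.** *Prescribe either an index $p\neq0$, or an order $k\ge2$ together with a side of approach. There exist an odd, bounded, non-decreasing $C^\infty$ activation function with compactly supported derivative, parameters $\sigma_b,\sigma_w>0$, and an interval of input norms whose inputs are critical and of the prescribed type.*

*If $p>0$, if the approach is from below, or if $k$ is even, one can also arrange that $q$ attracts all of $[0,q]$. Then $(\sigma_b,\sigma_w)$ is on the EOC in the sense of HDR.*

Consequently, for smooth $\phi$, the limit of $-\log(1-c^l)/\log l$ always exists for critical inputs of equal norm, and its possible values are exactly
$$\{\tfrac12,\tfrac13,\tfrac14,\dots\}\cup[1,\infty].$$
The table also shows that slow convergence of the correlations is not the right design criterion. When $1-c^l$ is of order $l^{-1/k}$ with $k\geq2$, the input angle is forgotten faster than any power of $l$.

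### 3.2 The best possible activation functions

The largest sensitivity in the table occurs at $p=1$. Dropping smoothness, leaving the EOC, or using inputs of different norms cannot improve on it.

**Proposition 4 (Main Result).** *Let $\phi$ be any activation function, let $\sigma_b\ge0$ and $\sigma_w>0$, and let $a,b$ be regular inputs.*

*(i) For each $c_0\in(0,1)$ there is a constant $C$ such that*
$$\sup_{|c|\le c_0}|m^l_{ab}(c)|\le\frac{C}{l\log^2l}\qquad\text{for all }l\ge2 .$$

*(ii) Let $\|a\|=\|b\|$ and $c\in(0,1)$. If the inputs are critical of index 1 and $f_q''(1)<\infty$, then $m^l(c)\asymp1/(l\log^2l)$. In every other case, $m^l(c)=o(1/(l\log^2l))$.*

By Proposition 3, the bound is attained on the EOC by a bounded, monotone $C^\infty$ activation function. If $\phi$ has four continuous derivatives of polynomial growth, the conditions $F'(q)=1$ and $p=1$ at a critical fixed point read
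$$\mathbb E[\phi(X)\phi''(X)]=0,\qquad \mathbb E[\phi(X)\phi''''(X)]=\mathbb E[\phi''(X)^2],\qquad X=\sqrt qZ .$$

The difficulty in (i) is that, for a rough $\phi$, the map $f_q$ may have no usable expansion at 1. The proof avoids expansions. It compares the sensitivity with the increment $c^{l+1}-c^l$, and then uses a monotonicity property of Gaussian integrals to compare the network with a logistic recursion.

## 4 Examples

**An optimal activation function.** Take $\phi(u)=u^5-10u^3+35u$ and $(\sigma_b^2,\sigma_w^2)=(12/25,1/1000)$. Then
$$V=1225x-2100x^2+2550x^3-2100x^4+945x^5,$$
$$D=1225-2100x+3750x^2-4500x^3+2625x^4 .$$
We have $V'=25[(7-12x)^2+x^2(189x^2-336x+162)]>0$ and
$$F(x)-x=(x-1)^2(945x^3-210x^2+1185x+480)/1000 .$$
So the variance increases strictly to $q=1$ from every $q^1<1$. Moreover $D(1)=1000$ and $2D'(1)=V''(1)=4800$, so these inputs are critical of index 1. The sensitivity has the optimal order, and $1-c^l\sim5/(6\,l\log l)$.

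**An activation function with exponent $1/2$.** For $\phi(u)=u-\alpha\sin u$,
$$V=x-2\alpha xe^{-x/2}+\tfrac{\alpha^2}2(1-e^{-2x}),\qquad D=1-2\alpha e^{-x/2}+\tfrac{\alpha^2}2(1+e^{-2x}).$$
Let $q\in(3.9,4)$ solve $4-q=8q/(e^{2q}-1)$, and put $\alpha=2qe^{-q/2}/(1-e^{-2q})\approx1.086$. Then $V'(q)=D(q)$ and $V''(q)=0$. Choose $\sigma_w^2=1/D(q)\approx0.77$ and $\sigma_b^2=q-V(q)/D(q)\approx1.36$.

The sign of $V''$ is that of the concave function $2-x/2-2\alpha e^{-3x/2}$, whose derivative at $q$ is negative. Together with $F(0)>0$, this shows that $F(x)-x$ is positive before $q$, negative after $q$, and has a triple zero at $q$. By Proposition 1, every variance converges to $q$. Since $F$ increases on $[q,\infty)$, all inputs with $q^1>q$ satisfy $1-c^l\sim\beta\tau/\sqrt l$.

**GELU.** Let $\phi(u)=u\,\mathbb P(Z\le u)$ and $w(x)=(2\pi\sqrt{1+2x})^{-1}$. Gaussian integration by parts gives
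$$V'-D=\frac{x(2+3x-x^2)\,w}{(1+x)^2(1+2x)},\qquad xD'=V'-D+\frac{x(2+x)\,w}{(1+2x)^2}.$$
The critical initialization of Roberts et al. (2022) is $(\sigma_b^2,\sigma_w^2)\approx(0.173,1.983)$, with $q=(3+\sqrt{17})/2$. Using $q^2=3q+2$, we find $V''(q)/D'(q)=-q/(28q+16)$, and so $p=-32-8\sqrt{17}$. For inputs with variance slightly above $q$,
$$1-c^l\sim(33+8\sqrt{17})\,\beta/l ,$$
which is about 66 times the prediction of the frozen recursion.

## 5 Conclusion and Discussion

When the variance stays bounded away from zero and infinity, the best that a choice of activation function and initialization can achieve is a sensitivity of order $1/(l\log^2l)$. This is almost a full power of $l$ better than the usual rate on the EOC. The optimal network is critical only in the limit: its layers satisfy $\chi(q^l)\approx1-1/l$, a schedule produced by the drift of its own variance.

The index 1 is also a threshold for Bayesian priors with smooth activation functions. For $p\le1$, the leading term of $1-c^l$ does not depend on the input angle, so the rescaled differences between outputs become those of white noise. For $p>1$, the function $K$ in Proposition 2 is strictly decreasing, because $m^l\asymp l^{-p}$ and $m^l$ increases with $c$. The rescaled prior then retains the input angle at infinite depth.

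Our statements are asymptotic, concern infinite width, and have constants that depend on the network. The marginal cases need exact tuning, and we make no claim about training. Networks whose variance vanishes are excluded and behave differently: for Tanh at $(\sigma_b,\sigma_w)=(0,1)$, small angles survive while the signal itself disappears (Roberts et al., 2022).

## A Proofs

Constants $C$ may depend on the network and the inputs, but not on $l$.

### A.1 The variance: proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Since
$$\sqrt x\,V(x)=(2\pi)^{-1/2}\int\phi(u)^2e^{-u^2/(2x)}du,$$
the function $\sqrt xF(x)$ is non-decreasing. Put $t_l=\log q^l$ and $G(t)=\log F(e^t)$. Then $t_{l+1}=G(t_l)$ and
$$G(t)-G(s)\ge-(t-s)/2\qquad\text{for }t\ge s. \tag{1}$$
An eventually monotone sequence converges in $[-\infty,\infty]$. Otherwise no two consecutive terms are equal, and $(t_l)$ splits into infinitely many maximal strictly monotone runs.

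Suppose that an increasing run ends at $t_n$, and let $\Delta=t_n-t_{n-1}$. By (1), $G\ge t_n-\Delta/2$ on $[t_{n-1},t_n]$. By induction, the decreasing run that follows stays in $[t_n-\Delta/2,t_n]$. The symmetric statement holds after a decreasing run. Each run thus covers at most half the distance of the previous one, and $t_l$ converges.

Now let $q\in(0,\infty)$. If $q^l=q$ for some $l$, we are in case (i). Otherwise convergence forces $F'(q)\le1$, while (1) gives $F'(q)\ge-1/2$. So (i) holds unless $F'(q)=1$.

If $F'(q)=1$, then $F$ is analytic and is not the identity, which gives the expansion in (ii). Since $F$ increases near $q$, the orbit is eventually strictly monotone. With $z_l=|q^l-q|$, we get $z_{l+1}^{-k}-z_l^{-k}=k|\omega|+O(z_l)$. Summing gives $z_l^{-k}\sim k|\omega|l$. For $k=1$, summing again gives $1/z_l=|\omega|l+O(\log l)$, and $q^l$ increases exactly when $\omega>0$. ∎

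*Proof of Lemma 1.* Differentiating the Gaussian density and integrating by parts, we obtain
$$2q^2D'(q)=\mathbb E[X^2\phi'(X)^2]-qD(q),\qquad qV'(q)=\mathbb E[X\phi(X)\phi'(X)].$$
Hence
$$2q^2D'(q)=\mathbb E[(\phi(X)-X\phi'(X))^2]-V(q)+2qV'(q)-qD(q).$$
Here $\sigma_w^2V(q)=q-\sigma_b^2$ and $\sigma_w^2V'(q)=\sigma_w^2D(q)=1$. Also $\chi'(q)=\sigma_w^2D'(q)$, since $x/F(x)$ has derivative zero at $q$. This proves the identity.

If its right side vanished, then $\sigma_b=0$ and $\phi(u)/u$ would be constant on each half-line. Then $F$ would be linear, hence the identity, which contradicts $\omega\neq0$. ∎

### A.2 Two lemmas on the correlation maps

Expanding $\phi(\sqrt x\,\cdot)$ in Hermite polynomials gives the standard formulas (Daniely et al., 2016)
$$f_x(c)=\sum_{n\ge0}\pi_n(x)c^n,\qquad f_x'(c)=\frac{x\sigma_w^2}{F(x)}\mathbb E[\phi'(\sqrt xZ_1)\phi'(\sqrt xZ(c))].$$
The $\pi_n$ are non-negative, continuous, and sum to 1. Since $\phi$ is not affine, $\pi_0+\pi_1<1$. Thus $f_x$ is the generating function of an offspring law, as in Liang and Tran-Bach (2022). For smooth $\phi$, the function $f_x''(1)=x^2\sigma_w^2\mathbb E[\phi''(\sqrt xZ)^2]/F(x)$ is continuous in $x$.

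For $\varepsilon\in(0,1]$, define $h_x(\varepsilon)=1-f_x(1-\varepsilon)$ and
$$\Lambda_x(\varepsilon)=\chi(x)-\frac{h_x(\varepsilon)}{\varepsilon}=\sum_{n\geq2}\pi_n(x)\sum_{i=1}^{n-1}\big(1-(1-\varepsilon)^i\big). \tag{2}$$
Both functions are strictly increasing and concave in $\varepsilon$, and tend to 0 at 0. Primes on them denote derivatives in $\varepsilon$.

**Lemma 2.** *Fix $q>0$.*

*(a) We have $1-\pi_0(x)-\pi_1(x)\le\Lambda_x'(\varepsilon)\le\Lambda_x(\varepsilon)/\varepsilon\le f_x''(1)/2$. As $(x,\varepsilon)\to(q,0)$, $\liminf\Lambda'_x(\varepsilon)\ge f_q''(1)/2$, whether or not this value is finite.*

*(b) The function $x\mapsto F(x)\Lambda_x(\varepsilon)$ is non-decreasing.*

*(c) As $\varepsilon\to0$, $h_x(\varepsilon)/\varepsilon\to\chi(x)$ and $\partial_xh_x(\varepsilon)/\varepsilon\to\chi'(x)$, uniformly for $x$ near $q$.*

*Proof.* Part (a) follows from the terms $i=1$ in (2), concavity and Fatou's lemma.

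For any $\Psi\ge0$,
$$x\,\mathbb E[\Psi(\sqrt xZ_1,\sqrt xZ_2)]=\frac1{2\pi}\int_{\mathbb R^2}\Psi(u)e^{-|u|^2/(2x)}du \tag{3}$$
is non-decreasing in $x$. Part (b) follows because
$$F(x)\Lambda_x(\varepsilon)=\frac{\sigma_w^2}{2\varepsilon}\int_{1-\varepsilon}^1x\,\mathbb E\big[(\phi'(\sqrt xZ_1)-\phi'(\sqrt xZ(c)))^2\big]dc .$$

For (c), write $h_x(\varepsilon)=\frac{\sigma_w^2}{2F(x)}\mathbb E[(\phi(\sqrt xZ_1)-\phi(\sqrt xZ(1-\varepsilon)))^2]$. By (3), this extends holomorphically in $x$ to a fixed small disc around $q$. On that disc, $|h_x(\varepsilon)|\le Ch_{2q}(\varepsilon)\le C\chi(2q)\varepsilon$. For real $x$ we have $h_x(\varepsilon)/\varepsilon\to\chi(x)$, so Vitali's theorem applies. ∎

Now take regular inputs of equal norm and $c^1\in(0,1)$, so that every $c^l$ lies in $(0,1)$. Write $h_l,\Lambda_l,\chi_l$ for $h_x,\Lambda_x,\chi(x)$ at $x=q^l$, and set
$$\varepsilon_l=1-c^l,\qquad\lambda_l=\Lambda_l(\varepsilon_l),\qquad P_l=\prod_{i<l}\chi_i,\qquad S_l=\sum_{i<l}P_i .$$
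Then $m^l>0$ and
$$\frac{\varepsilon_{l+1}}{\varepsilon_l}=\chi_l-\lambda_l,\qquad \frac{m^{l+1}}{m^l}=h_l'(\varepsilon_l)=\chi_l-\lambda_l-\varepsilon_l\Lambda_l'(\varepsilon_l). \tag{4}$$
In particular $m^l\le P_l$. By Lemma 2(a), there is $\kappa>0$ such that $\lambda_l/\varepsilon_l\ge\Lambda'_l(\varepsilon_l)\ge\kappa$ for all $l$.

The first relation in (4) telescopes into an identity familiar from branching processes in a varying environment (Agresti, 1975; Kersting, 2020):
$$\frac{P_l}{\varepsilon_l}=\frac1{\varepsilon_1}+\sum_{i<l}P_i\,\frac{\lambda_i/\varepsilon_i}{\chi_i-\lambda_i}. \tag{5}$$

**Lemma 3.** *For critical inputs, $\varepsilon_l\le CP_l/S_l\to0$ and $\lambda_l\to0$. Moreover:*

*(a) For index $p$, we have $\chi_l=1-p/l+O(l^{-2}\log l)$ and $P_l=A\,l^{-p}(1+O(l^{-1}\log l))$ with $A>0$. Hence $P_l/S_l\sim(1-p)/l$ if $p<1$, $S_l=A\log l+O(1)$ if $p=1$, and $S_l$ is bounded if $p>1$.*

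*(b) For $k\ge2$ and $q^l\uparrow q$, we have $P_l=E_l$ and $S_l$ is bounded.*

*(c) For $k\ge2$ and $q^l\downarrow q$, we have $P_l/S_l\sim\chi_l-1\sim\tau l^{-1/k}$.*

*Proof.* Insert Proposition 1 into $\chi_l=1+\chi'(q)(q^l-q)+O(|q^l-q|^2)$ and use Lemma 1. This gives (a), (b), and the estimate of $\chi_l$ in (c). In case (c), the sequence $l^{1/k}P_l$ has increments $(\tau+o(1))P_l$, so $l^{1/k}P_l\sim\tau S_l$.

In all cases $P_l/S_l\to0$. The bound on $\varepsilon_l$ follows from (5) and $\lambda_i/\varepsilon_i\ge\kappa$. Lemma 2(c) then gives $\lambda_l\to0$. ∎

### A.3 Smooth activation functions: proof of Proposition 2

By Lemmas 2(a) and 3, both $\lambda_l/\varepsilon_l$ and $\Lambda'_l(\varepsilon_l)$ tend to $1/\beta$. So (4) gives
$$m^{l+1}/m^l=\chi_l-(2+o(1))\,\varepsilon_l/\beta. \tag{6}$$

If $S_l$ is bounded, (5) shows that $\varepsilon_l/P_l$ has a positive limit. Then $\sum\varepsilon_l<\infty$, and (6) gives $m^l\asymp P_l$. This proves the third and fifth rows of the table.

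If $S_l\to\infty$, (5) gives $\varepsilon_l\sim\beta P_l/S_l$, which yields the other entries for $1-c^l$. The right side of (6) is then $1-(2-p+o(1))/l$ in the first row and $1-(\tau+o(1))l^{-1/k}$ in the fourth. Taking products gives $m^l$ in these rows.

The sensitivity for $p=1$ is part of Proposition 4(ii), which is proved independently in A.5. ∎

### A.4 Every case occurs: proof of Proposition 3

**A family of activation functions.** Let $Q$ be a polynomial with $Q(0)=Q'(0)=0$, and let $\alpha>0$. Put
$$s(Q)=Q'(1)-Q(1)=\int_0^1xQ''(x)\,dx .$$
Let $g$ be the odd polynomial such that $2\mathbb E[\sqrt xZ\,g(\sqrt xZ)]=Q(x)$. Then $2\mathbb E[g'(\sqrt xZ)]=Q(x)/x$. Fix an even $C^\infty$ function $0\leq\zeta\leq1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\eta>0$, define
$$\phi(u)=\int_0^u\zeta\Big(\frac v{|\log\eta|}\Big)\Big[1+\eta^2g'(v)+\eta\sqrt{2\alpha}\cos\frac{v}{\eta^2}\Big]dv .$$
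The bracket is positive on the support of the cutoff. So $\phi$ is odd, bounded, non-decreasing and $C^\infty$.

On $|u|\le|\log\eta|$, up to errors bounded by $\eta^3$ times a polynomial in $|u|$,
$$\phi^2=u^2+2\eta^2ug,\qquad \phi'^2=1+\eta^2(2g'+\alpha)+2\eta\sqrt{2\alpha}\cos\frac u{\eta^2}+\eta^2\alpha\cos\frac{2u}{\eta^2}.$$
The Gaussian averages of the two cosines, and the contribution of $|u|>|\log\eta|$, are smaller than any power of $\eta$. Therefore
$$V(x)=x+\eta^2Q(x)+O(\eta^3),\qquad D(x)=1+\eta^2\big(Q(x)/x+\alpha\big)+O(\eta^3). \tag{7}$$
These estimates are uniform for complex $|x-1|\le1/2$ and for $(Q,\alpha)$ in compact sets with $Q$ of bounded degree. They can therefore be differentiated at $x=1$. The first also holds uniformly on $[0,1]$.

**Tuning.** We impose $V'(1)=D(1)$. For a prescribed index we add the equation $pV''(1)=2D'(1)$. For a prescribed order we add $V^{(i)}(1)=0$ for $2\le i\le k$. After division by $\eta^2$, these equations converge to
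$$s(Q)=\alpha,\qquad pQ''(1)=2s(Q),\qquad Q^{(i)}(1)=0$$
respectively. We let $Q$ depend on a parameter $\theta$ as follows.

- For $p>0$, take $Q''=x^n+\theta(1-x)$ with an integer $n>2/p$. The limiting solution has $\theta=3p-6/(n+2)>0$.
- For $p<0$, take $Q''=-1+\theta(1-x)$. The limiting solution has $s(Q)=|p|/2$.
- For $k\ge2$, take $Q''=\pm(1-x)^{k-1}+M(1-x)^k+\sum_{i=0}^{k-2}\theta_i(1-x)^i$. The limiting solution is $\theta=0$, and we fix $M>0$ so that $s(Q)>0$ there. The minus sign is used only when $k$ is odd and the approach is from above.

In each case the limiting system is an invertible affine system in $(\theta,\alpha)$, and its solution has $\alpha=s(Q)>0$. The exact equations are continuous in $(\theta,\alpha)$ and converge uniformly near this solution. By Brouwer's theorem they have a solution for small $\eta$, which converges to the limiting one.

Set $\sigma_w^2=1/D(1)$ and $\sigma_b^2=1-V(1)/D(1)=\eta^2(s(Q)+o(1))>0$. Then $F(1)=F'(1)=\chi(1)=1$. Take $k=1$ when an index is prescribed. By (7) and the maximum principle,
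$$\frac{F(x)-x}{\eta^2(1-x)^{k+1}}\longrightarrow\frac{1}{(1-x)^{k+1}}\int_x^1(y-x)Q''(y)\,dy$$
uniformly on $[0,3/2]$, where $Q$ is the limiting polynomial. The limit is nonzero at $x=1$, and its sign makes $q=1$ attracting from the required side.

In the cases listed in the second part of the proposition, $Q''>0$ on $[0,1)$, so the limit is positive on $[0,1]$. Then $F(x)>x$ on $[0,1)$. Since $F$ is strictly increasing, $q=1$ attracts this whole interval. ∎

### A.5 The optimal rate: proof of Proposition 4

Until Step 7 we take $\|a\|=\|b\|$ and $c^1\in(0,1)$.

**Step 1: non-critical inputs.** If $\chi(q)<1$, then $m^l\le P_l$ decays exponentially.

If $\chi(q)>1$, Lemma 2(c) gives $e_0>0$ such that $h_l(\varepsilon)\ge\varepsilon$ on $(0,e_0]$ for large $l$. Then $\varepsilon_{l+1}\ge\min(\varepsilon_l,e_0)$, so $\varepsilon_l$ is bounded away from zero. By (4),
$$\frac{m^{l+1}}{\varepsilon_{l+1}}\le\frac{m^l}{\varepsilon_l}\Big(1-\frac{\kappa\varepsilon_l}{\chi_l}\Big),$$
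and $m^l$ again decays exponentially. In Steps 2 to 6 the inputs are critical.

**Step 2: comparing the sensitivity with the increments.** Suppose that $\delta_l=\varepsilon_l-\varepsilon_{l+1}>0$ for all $l\ge l_0$. By concavity,
$$h_l'(\varepsilon_l)\,\delta_l\le h_l(\varepsilon_l)-h_l(\varepsilon_{l+1})=r_l\,\delta_{l+1},\qquad r_l=\frac{\varepsilon_{l+1}-h_l(\varepsilon_{l+1})}{\varepsilon_{l+1}-h_{l+1}(\varepsilon_{l+1})}.$$
Hence $m^l\le CR_l\delta_l$, where $R_l=\prod_{l_0\le i<l}r_i$. By (4), $m^l$ decreases for $l\geq l_0$. Averaging over $n\le l<2n$ gives
$$m^{2n+1}\leq m^{2n}\le\frac{C\varepsilon_n}{n}\max_{n\le l<2n}R_l. \tag{8}$$
For the frozen recursion $r_l=1$, and this comparison is classical for Galton–Watson processes (see Kesten et al., 1966). Our task is to control $R_l$.

**Step 3: non-marginal inputs.** Since $\varepsilon_{l+1}/\varepsilon_l\to1$, the sequence $\varepsilon_l$ decays more slowly than any exponential. So for large $l$,
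$$\delta_l/\varepsilon_l=1-\chi_l+\lambda_l\ge\kappa\varepsilon_l-O(\rho^l)\ge\rho^{l/2}.$$
By Lemma 2(c), $|h_{l+1}(\varepsilon_{l+1})-h_l(\varepsilon_{l+1})|\le C\rho^l\varepsilon_{l+1}$. Thus $r_l=1+O(\rho^{l/2})$ and $R_l$ is bounded. Lemma 3 and (8) give $m^l=O(l^{-2})$.

**Step 4: marginal inputs with $q^l\downarrow q$.** By Lemmas 1 and 2(c), there is $e_0>0$ such that $h_{l+1}\le h_l$ on $(0,e_0]$ for large $l$. Since $\varepsilon_l\to0$, we have $\varepsilon_{l+1}<\varepsilon_l$ for arbitrarily large $l$. This inequality then propagates, because
$$\varepsilon_{l+2}\le h_l(\varepsilon_{l+1})<h_l(\varepsilon_l)=\varepsilon_{l+1}.$$
So Step 2 applies with $r_l\le1$. Lemma 3 and (8) give $m^l=O(l^{-1-1/k})$.

**Step 5: marginal inputs with $q^l\uparrow q$.** If $k\ge2$ or $p>1$, then $m^l\le P_l=o(1/(l\log^2l))$. By Lemma 1, only the case $0<p\le1$ remains.

Choose $l_0$ such that, for $l\ge l_0$, the variance increases, $1/2<\chi_l<\chi_{l+1}<1$ and $\lambda_l<1/4$. Then $\delta_l>0$. Put $\varrho_l=q^{l+1}/q^{l+2}<1$. Lemma 2(b) says that
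$$\Lambda_{l+1}\ge\varrho_l\Lambda_l. \tag{9}$$
We use (9) twice.

First, together with the concavity of $\Lambda_l$, it gives
$$\lambda_{l+1}\ge\varrho_l\Lambda_l(\varepsilon_{l+1})\ge\varrho_l\lambda_l\frac{\varepsilon_{l+1}}{\varepsilon_l}=\varrho_l\lambda_l(\chi_l-\lambda_l).$$
Define $\mu_{l_0}=\lambda_{l_0}$ and $\mu_{l+1}=\varrho_l\mu_l(\chi_l-\mu_l)$. This logistic map is increasing on $[0,1/4]$, so $\lambda_l\ge\mu_l>0$ by induction. The sequence $T_l=P_l/(q^{l+1}\mu_l)$ satisfies
$$T_{l+1}-T_l=\frac{P_l}{q^{l+1}(\chi_l-\mu_l)}\ge \frac{P_l}{q}.$$
It follows that $\mu_l=O(P_l/S_l)=O(1/l)$. The increment therefore equals $(1+O(1/l))P_l/q$. Since $\sum P_l/l<\infty$, we get $qT_l=S_l+O(1)$. By Lemma 3,
$$l\mu_l\to1-p\quad(p<1),\qquad l\mu_l=\frac1{\log l}+O\Big(\frac1{\log^2l}\Big)\quad(p=1). \tag{10}$$

Second, (9) gives
$$r_l=\frac{1-\chi_l+\Lambda_l(\varepsilon_{l+1})}{1-\chi_{l+1}+\lambda_{l+1}}\le\frac{1+v_l}{\varrho_l},\qquad v_l=\frac{\chi_{l+1}-\chi_l}{1-\chi_{l+1}+\mu_{l+1}}.$$
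The product of the $\varrho_l^{-1}$ telescopes and is bounded, so $R_l\le C\exp\big(\sum_{l_0\leq i<l}v_i\big)$. By Proposition 1,
$$\chi_{l+1}-\chi_l=\chi'(q)\,\omega\,(q^l-q)^2(1+O(1/l))=p\,l^{-2}\big(1+O(l^{-1}\log l)\big).$$

If $p<1$, then (10) gives $v_l\sim p/l$, so $R_l\le l^{p+o(1)}$. Lemma 3 and (8) yield $m^l\le l^{p-2+o(1)}$.

If $p=1$, then (10) gives
$$v_l=\frac1l-\frac1{l\log l}+O\Big(\frac1{l\log^2l}\Big).$$
The error is summable, so $R_l\le Cl/\log l$. Lemma 3 and (8) yield
$$m^{2n}\le\frac{C\varepsilon_n}{\log n}\le\frac{C'}{n\log^2n}. \tag{11}$$

**Step 6: the case of equality.** Steps 1 to 5 give $m^l=o(1/(l\log^2l))$ unless the inputs are critical of index 1. Suppose that they are.

If $f_q''(1)=\infty$, then $\lambda_l/\varepsilon_l\to\infty$ by Lemma 2(a). So (5) gives $\varepsilon_l=o(1/(l\log l))$, and the first inequality of (11) gives $m^l=o(1/(l\log^2l))$.

If $f_q''(1)<\infty$, then $q^l<q$ and Lemma 2(a,b) give $\lambda_l\le C\Lambda_q(\varepsilon_l)\le C'\varepsilon_l$ for large $l$. By (5), $\varepsilon_l\asymp1/(l\log l)$, and so $\sum\lambda_l^2<\infty$. By (4) and Lemma 2(a),
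$$\frac{m^{l+1}}{m^l}\ge\chi_l-2\lambda_l=\frac1{\chi_l}\Big(\frac{\varepsilon_{l+1}}{\varepsilon_l}\Big)^2\big(1-O(\lambda_l^2)\big).$$
Taking products, $m^l\ge C^{-1}\varepsilon_l^2/P_l\asymp1/(l\log^2l)$. This proves (ii).

**Step 7: arbitrary norms and signs.** The Hermite expansion gives $f_{x,y}(c)=\sum_n\pi_n(x,y)c^n$ with $|\pi_n(x,y)|\le\sqrt{\pi_n(x)\pi_n(y)}$. By the Cauchy–Schwarz inequality, whenever $s,t\in(0,1)$ and $|c|\le\sqrt{st}$,
$$|f_{x,y}(c)|\le\sqrt{f_x(s)f_y(t)},\qquad|f_{x,y}'(c)|\le\sqrt{f_x'(s)f_y'(t)}.$$
Let $s_l$ and $t_l$ be the equal-norm correlation sequences that start at $c_0$ and use the variances $q_a^l$ and $q_b^l$. Let $m_a^l$ and $m_b^l$ be their sensitivities.

If $|c^1_{ab}|\le c_0$, the first inequality gives $|c^l_{ab}|\le\sqrt{s_lt_l}$ by induction. The second inequality and the chain rule then give $|m^l_{ab}|\le\sqrt{m_a^lm_b^l}$. Both $m_a^l$ and $m_b^l$ are $O(1/(l\log^2l))$ by (ii), which proves (i). ∎
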